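# MINIMAL GENERATING IMSETS OF GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## When they are unique and how many there can be

**Abstract** A conditional independence structure is described by many structural imsets, and a natural representative is one that is minimal in the structural ordering. This paper determines when the minimal representative is unique for Bayesian networks, Markov networks and, more generally, Lauritzen–Wermuth–Frydenberg chain graphs. It is unique exactly when the complement of the moral graph of every ancestral set is a forest. For complete independence of n variables the number of minimal representatives is 2^{Θ(2^n)}, the largest order possible for any structure, and some of them have Θ(2^n) nonzero values.

INDEX TERMS: Conditional independence, generating imset, contraction, Bayesian network, Markov network, Gorenstein cone.

## PREFACE

Studený [1995, §3.1.2] considers storing a conditional independence (CI) structure as a generating imset that is minimal in the structural ordering. He notes that one structure on three variables has two such imsets. The same paper translates Bayesian networks and chordal Markov networks into imsets. Together these raise a question: *for which networks does minimality single out one imset, and how large can the ambiguity be otherwise?*

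Theorem 2.1 answers the first half for all chain graphs. Theorem 2.2 answers the second half up to a constant factor in the exponent. The contraction of imsets, introduced in Appendix B of the cited paper for another purpose, carries ambiguity from small networks to large ones.

Later work concentrated on constructing good representatives. Studený [2005, Chapter 7] treats baricentral imsets, standard imsets and imsets of the smallest degree. Kashimura and Takemura [2015] define standard imsets for undirected and chain graphs, and Hu and Evans [2022] study ancestral graphs. Having the smallest degree is weaker than lying below every generating imset, as Example 1.2 shows. I know of no earlier classification or growth estimate for the minimal ones.

The question also has an algebraic reading. By the Danilov–Stanley theorem [Bruns and Gubeladze, 2009, Chapter 6], the number of minimal generating imsets is the Cohen–Macaulay type of the semigroup ring of the face. Uniqueness means that this ring is Gorenstein. The toric algebra of imsets was studied by Hemmecke et al. [2008], and the Gorenstein property of marginal cones of hierarchical models by Johnson and Sullivant [2023].

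Section 1 gives basic facts and three examples. Section 2 derives the theorems from three assertions, two of which are proved in the appendices.

## NOTATION

The basic set N has n elements. Juxtaposition denotes union, and a bracketed condition has value 1 if it holds and 0 otherwise. An *imset* is an integer-valued function on all subsets of N, δ_S is the indicator of the single set S, and ⟨·,·⟩ is the scalar product. For disjoint A, B, C put

e(A,B|C) = δ_{ABC} + δ_C − δ_{AC} − δ_{BC}.

The imsets e(a,b|K) with a, b ∈ N are *elementary*, and a, b are their *ends*. The chain rule e(A,BD|C) = e(A,B|C) + e(A,D|BC) gives

e(a,b|K) + e(a,c|Kb) = e(a,c|K) + e(a,b|Kc).  (1)

An imset is *structural* if it lies in the cone spanned by the elementary imsets, and u ≼ v means that v − u is structural. A *face* F consists of the imsets in a face of this cone, and L(F) is its linear span.

A *valuation* of F is a linear functional on L(F) that is nonnegative on F. It is *integral* if it takes integer values on the imsets in L(F), and *extreme* if it spans an extreme ray of the cone of valuations. The valuations of the largest face are given by the supermodular set functions.

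An imset u ∈ F is *generating* if every nonzero valuation is positive on u. These are the structural imsets that describe exactly the CI-structure of F. The number of ≼-minimal generating imsets is denoted by μ(F).

The sum Σ_{S⊇ab} u(S) equals 1 on elementary imsets with ends a, b, and 0 on the others. Adding over all pairs gives the *degree* of u. A structural imset satisfies Σ_S |u(S)| ≤ 4 deg u. Degree increases strictly along ≼, so every generating imset lies above a minimal one.

A *chain graph* G has lines and arrows, and no cycle made of lines and at least one arrow with all arrows pointing forward. Directed acyclic graphs (Bayesian networks) and undirected graphs (Markov networks) are special cases.

- A *component* is a maximal set connected by lines. It is *terminal* if no arrow leaves it.
- An(S) consists of S and all nodes that reach S along lines and forward arrows. A set W is *ancestral* if W = An(W).
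- The *moral graph* of an ancestral set W joins two nodes of W if they are adjacent in G or are parents of one component in W. Its complement on W is denoted by H_W.
- A ⊥ B | C *holds in G* if C separates A from B in the moral graph of An(ABC).

For every chain graph some regular Gaussian distribution satisfies exactly these statements [Peña, 2010]. Hence the elementary statements of G are those of a face F(G), and I write L(G) and μ(G). The statements also obey the semigraphoid rules and the following three:

- *intersection*: A ⊥ B | CD and A ⊥ D | BC imply A ⊥ BD | C;
- *composition*: A ⊥ B | C and A ⊥ D | C imply A ⊥ BD | C;
- *weak transitivity*: a ⊥ b | K and a ⊥ b | Kc imply a ⊥ c | K or b ⊥ c | K.

## 1 BASIC FACTS AND EXAMPLES

### 1.1 Three Lemmas

The first two lemmas are standard facts about rational cones.

**LEMMA 1.1** Let u ∈ L(F) be an imset. Suppose that every extreme valuation is proportional to an integral valuation ψ with ψ(u) = 1. Then u is the only minimal generating imset of F.

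*Proof* All extreme valuations are positive on u, so u is generating. If w is generating, then ψ(w) ≥ 1 = ψ(u) for each such ψ. Hence w − u ∈ F. ∎

**LEMMA 1.2** Every minimal generating imset has degree below 2^n, and μ(F) ≤ 2^{6·2^n}.

*Proof* By Carathéodory's theorem, write the imset as Σ λ_i e_i with λ_i > 0 and linearly independent elementary e_i ∈ F. If some λ_i exceeds 1, subtracting e_i leaves a generating imset. So the degree is at most dim L(F) < 2^n. The number of integer vectors with 2^n entries whose absolute values sum to at most 4·2^n is at most 2^{2^n}·2^{5·2^n}. ∎

Write H(a) for the set of neighbours of a in a graph H.

**LEMMA 1.3** Let M be an undirected graph on V whose complement H has no 4-cycle. Then a ⊥ b | K holds in M iff V∖Ka ⊆ H(a) or V∖Kb ⊆ H(b).

*Proof* Suppose that K separates a from b. The connected part of M − K containing a is completely joined in H to the rest of V∖K. One of these two sets must therefore be a singleton. The converse is clear. ∎

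### 1.2 Complements of Cycles

The following examples show that μ(M) ≥ 2 whenever the undirected graph M is the complement of a cycle.

**EXAMPLE 1.1** (length 3) Let M have nodes a, b, c and no lines. Consider

e(a,b|c) + e(a,c|∅) + e(b,c|∅) = δ_{abc} − δ_a − δ_b − δ_c + 2δ_∅,

e(a,b|c) + e(a,c|b) + e(b,c|∅) = 2δ_{abc} − δ_{ab} − δ_{ac} − δ_{bc} + δ_∅.

Both are symmetric, so every elementary imset occurs in a decomposition of each. Thus both are generating. Every generating imset has degree at least 3, one for each pair, so both are minimal. This is the pair found in [Studený, 1995].

**EXAMPLE 1.2** (length 4) Let M have just the two lines ab and cd. By the chain rule u = e(ab,cd|∅) is generating. It is minimal because it has the least possible degree, 4. Put

ρ = δ_∅ − δ_a − δ_c + δ_{ac} + δ_{ad} + δ_{bc} − δ_{bd} − δ_{abc} − δ_{acd} + δ_{abcd}.

Expansion gives

u + 2ρ = e(a,c|∅) + e(a,d|∅) + e(b,c|∅) + e(a,d|b) + e(b,c|d) + e(b,d|ac) + e(b,c|ad) + e(a,d|bc).

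Thus u + ρ, the average of u and u + 2ρ, is generating. The imset ρ has degree 2 and ten nonzero values, so it is not structural. Therefore u + ρ lies above a minimal generating imset other than u.

This cone is known in other guises. It is the cone over the Bell polytope of Clauser et al. [1969], where ρ is the box of Popescu and Rohrlich [1994]. It is also the marginal cone of the binary four-cycle model; compare the type computation in [Marín, 2026].

**EXAMPLE 1.3** (length k ≥ 5) Let V consist of the integers modulo k, and let M lack exactly the lines {i,i+1}. Put R_i = V∖{i−1,i,i+1}. By Lemma 1.3 the elementary imsets of F(M) are

x_i = e(i,i+1 | V∖{i,i+1}),  y_i = e(i,i−1 | R_i),  z_i = e(i,i+1 | R_i).

By (1), y_i + x_i = z_i + x_{i−1}, and hence Σy_i = Σz_i. A valuation vanishing on w_j = x_j + Σy_i vanishes on all y_i and z_i, and then on all x_i. So each w_j is generating.

On L(M) one has deg u = u(V) + Σ_i u(R_i), and each of these k+1 terms is a nonzero integral valuation. Every generating imset therefore has degree at least k+1. Consequently the k distinct imsets w_j are minimal.

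## 2 GRAPHICAL MODELS

### 2.1 Passing to a Subset of Variables

The *contraction* of u to V is given by (u∧V)(S) = Σ{u(K) : K∩V = S}. It sends e(a,b|K) to e(a,b|K∩V) if a, b ∈ V, and to 0 otherwise.

**LEMMA 2.1** Let a ⊥ b | K hold in a chain graph G, with a, b ∈ V. Put J = K∩V and K° = J ∪ (An(abJ)∖V). Then a ⊥ b | K° holds in G. Moreover, e(a,b|K) − e(a,b|K°) is a linear combination of elementary imsets of F(G) that have an end outside V.

*Proof* Suppose that a ⊥ b holds given both K′ and K′c, where c ∉ V. Weak transitivity and composition give, say, a ⊥ bc | K′. Then (1) expresses e(a,b|K′) − e(a,b|K′c) in the required form. It therefore suffices to pass from K to K° by single changes outside V that preserve independence.

While An(abK) ≠ An(abJ), choose a terminal component τ of An(abK) outside An(abJ). It contains some c ∈ K∖V. In the moral graph of An(abK), the outside neighbours of τ are its parents, and these are pairwise adjacent. So every path from a to b can be shortened to avoid τ, and c may be deleted from K.

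Once An(abK) = An(abJ), add the missing elements of K° one at a time. This leaves the moral graph unchanged and preserves separation. ∎

**ASSERTION 2.1** Let M be an undirected graph on V ⊆ N, and let K₀ ⊆ N∖V. Let Q₁, Q₂ be disjoint, possibly empty, complete sets of M. Suppose that:

(a) a ⊥ b | J in M implies a ⊥ b | JK₀ in G;

(b) if a, b ∈ V and a ⊥ b | K in G, then either a ⊥ b | K∩V holds in M, or ab ∪ (K∩V) lies in one Q_i.

Put π(u) = u∧V − u∧Q₁ − u∧Q₂. Then every minimal generating imset of F(M) is the image under π of a minimal generating imset of F(G). In particular μ(G) ≥ μ(M).

*Proof* By (b), π sends each elementary imset of F(G) to zero or to an elementary imset of F(M). By (a), all elementary imsets of F(M) arise in this way. Hence π preserves ≼ on F(G) and sends generating imsets to generating imsets.

Let w be a minimal generating imset of F(M). Replacing each δ_S by δ_{SK₀} gives w⁺ ∈ F(G) with π(w⁺) = w. Let z be the sum of the elementary imsets of F(G) annihilated by π.

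A valuation vanishing on w⁺ + z vanishes on all summands of z and on all e(a,b|JK₀) from (a). By Lemma 2.1, its value on any remaining e(a,b|K) equals its value on e(a,b|(K∩V)K₀), which is zero. Thus w⁺ + z is generating. A minimal generating u ≼ w⁺ + z has a generating image π(u) ≼ w, so π(u) = w. ∎

### 2.2 Uniqueness

**ASSERTION 2.2** If every H_W is a forest, then F(G) has an imset u_G satisfying the hypothesis of Lemma 1.1. For a directed acyclic graph it is the standard imset

u_G = δ_N − δ_∅ + Σ_{a∈N} (δ_{pa(a)} − δ_{a∪pa(a)}).  (2)

For an undirected graph with complement H it is

u_G = Σ_{a∈N} e(a, H(a) | N∖(a∪H(a))) − Σ_{ab edge of H} e(a,b | N∖ab).  (3)

Formula (3) is the sum of the local Markov statements minus the sum of the pairwise ones. The proof is in Appendix A.

**THEOREM 2.1** A chain graph G satisfies μ(G) = 1 iff H_W is a forest for every ancestral set W.

*Proof* Sufficiency follows from Assertion 2.2 and Lemma 1.1.

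For necessity, take a cycle of least length k among all the graphs H_W, and let V be its node set. Moral graphs grow with the ancestral set, so we may take W = An(V). The cycle has no chord in H_W.

Let M be the complement of the cycle on V, and put K₀ = W∖V. Condition (a) of Assertion 2.1 holds. By §1.2 it remains only to verify (b). Let a ⊥ b | K hold in G with a, b ∈ V, and use the notation of Lemma 2.1.

I. *k = 3.* Every statement holds in M, so take Q₁ = Q₂ = ∅.

II. *k = 4.* Let Q₁, Q₂ be the two lines of M. If a and b lie in different ones, then a ⊥ b | J holds in M. If ab = Q_i and c ∈ J, then a, b, c form a triangle in H_{An(abJ)}, contrary to the choice of k. So J = ∅ in this case.

III. *k ≥ 5.* A terminal component τ of W contains some t ∈ V. Let P be the set of parents of τ, and put D = W∖τP. In H_W the set P has no edge, and D is completely joined to τ.

The cycle has an edge avoiding t and both its neighbours. The ends of this edge are outside D and are not both in P. Hence |τ| ≥ 2, and the absence of 4-cycles gives |D| ≤ 1.

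Suppose that D = {d}, and take consecutive cycle nodes t, x, y with x ≠ d. If x ∈ τ or y = d, then t, x, d is a triangle. Otherwise x ∈ P and y ∈ τ, so t, x, y, d is a 4-cycle. Both are impossible, and therefore W = τP.

Take Q₁ = V∩P and Q₂ = ∅. If abJ is not contained in P, then An(abJ) = W and K° = JK₀. Hence J separates a from b in M. ∎

Call three nodes a *triple* if they are pairwise independent given one set K; by composition they are then mutually independent given K. Call a statement ab ⊥ cd | K a *square*.

**CONSEQUENCE 2.1** A Markov network has a unique minimal generating imset iff its complement is a forest. A Bayesian network has one iff it has no triple and no square.

*Proof* The first claim is immediate. A triple or a square produces a cycle in H_W, where W is the ancestral set of all nodes involved, including K. Conversely, case III needs a component with two nodes. In a Bayesian network a shortest cycle thus has length 3 or 4, and (a) turns it into a triple or a square. ∎

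For example, a Markov chain has a unique minimal generating imset iff it has at most four variables.

### 2.3 The Size of the Ambiguity

**ASSERTION 2.3** For even n ≥ 14, complete independence of n variables has at least 2^{2^{n−10}−2} minimal generating imsets with more than 2^{n−9} nonzero values each.

The proof is in Appendix B.

**THEOREM 2.2** Suppose that k ≥ 14 nodes of a chain graph G are mutually independent given some set. Then

2^{2^{k−11}−2} ≤ μ(G) ≤ 2^{6·2^n},

and some minimal generating imset has more than 2^{k−10} nonzero values. In particular, complete independence of n variables has 2^{Θ(2^n)} minimal generating imsets, and their largest degree is Θ(2^n).

*Proof* Let V consist of k or k−1 of these nodes, whichever number is even. Apply Assertion 2.1 to the graph M on V without lines, with Q₁ = Q₂ = ∅. Contraction does not increase the number of nonzero values, so Assertion 2.3 gives the lower bounds. Lemma 1.2 gives the upper bounds. ∎

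Thus Markov chains and naive Bayes models already have doubly exponentially many minimal generating imsets.

## 3 APPENDIX A (proof of Assertion 2.2)

The idea is to replace a valuation by a zero-one valuation obtained by thresholding, as one does for order polytopes [Stanley, 1986]. The work lies in making many thresholds agree. Throughout, every H_W is a forest, so G has no triple and no square.

### 3.1 Classes and Cuts

For K ⊆ N∖a put T_a(K) = K ∪ {b : a ⊥ b | K}. By composition, the imset

r_a(K) = e(a, T_a(K)∖K | K)

belongs to F(G). If a ⊥ b | K, the semigraphoid rules give T_a(Kb) = T_a(K), and so

e(a,b|K) = r_a(K) − r_a(Kb).  (4)

The sets K with a given value T = T_a(K) form the *a-class with top T*. This class equals {K ⊆ T : a ⊥ T∖K | K}, which by intersection is an interval of sets. The imsets (4) with K in the class are its *edges*.

**DEFINITION A.1** A linear functional ψ on L(G) is a *cut* of a valuation φ if, for every a and every a-class, there is a threshold θ ∈ [0,∞] such that

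ψ(r_a(K)) = [φ(r_a(K)) > θ] for all K in the class.

On the edges of a class with a threshold, ψ takes only the values 0 and 1, and it vanishes wherever φ does. For a class with one edge, this property conversely provides a threshold. Hence such a class needs no check if its edge also belongs to a class already checked.

**LEMMA A.1**

(i) Every imset in L(G) is an integer combination of elementary imsets of F(G).

(ii) There is an imset u_G ∈ L(G) such that every nonzero valuation has a cut ψ with ψ(u_G) = 1.

This yields the hypothesis of Lemma 1.1. Indeed, ψ is a valuation, and it is integral by (i). Also φ − εψ is a valuation for small ε > 0, so an extreme φ is proportional to ψ.

The lemma is proved by induction on n, the empty graph being trivial. Primes refer to the graph G′ on N′ obtained by deleting a terminal component. A statement within N′ holds in G iff it holds in G′.

### 3.2 A Terminal Component with One Node

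Suppose that {z} is a terminal component with parent set P. For a, b ∈ N′ and K ⊆ N′,

a ⊥ z | K iff P ⊆ T′_a(K),  (5)

a ⊥ b | Kz iff a ⊥ b | K and (a ⊥ z | K or b ⊥ z | K).  (6)

For (5), a set separating a from z also separates a from each parent of z outside K. Conversely, with T = T′_a(K) ⊇ P, combine a ⊥ T∖K | K with a ⊥ z | T. For the forward direction of (6), pass to the smaller moral graph of An(abK), which omits z, and then use weak transitivity. The converse follows from composition.

These rules give four kinds of classes.

1. The *main class* is the z-class {K : P ⊆ K ⊆ N′}.

2. An a-class 𝒦 of G′ whose top T contains P becomes the *extended class* 𝒦 ∪ {Kz : K ∈ 𝒦}. Among the members of 𝒦 only T contains P, for if P ⊆ K and b ∈ T∖K, then a, b, z is a triple.

3. The other classes of G′ remain classes of G.

4. Every remaining class has at most one edge. If a z-class had two edges e(z,a|K), e(z,b|K) at its least member, with p ∈ P∖K, then (5) would give the square ab ⊥ pz | K. The remaining a-classes consist of sets Kz for which a ⊥ z | K fails. Two edges e(a,b|Kz), e(a,c|Kz) would give the square az ⊥ bc | K by (6).

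By (5) and (6), the edge of a class of kind 4 also belongs to an extended class.

Consider the imsets r_z(K) with P ⊆ K ≠ N′, together with the imsets e(a,z|K) ∈ F(G) with P ⊄ K. By (1), (4) and (6) they span L(G) modulo L(G′). Their restrictions to the sets containing z are signed incidence vectors of the edges of a forest, namely a star and disjoint single edges. They are therefore independent modulo L(G′), and every imset has integer coordinates with respect to them. This proves (i).

In an extended class, for K ∈ 𝒦,

r_a(K) = r′_a(K) + e(a,z|T),  r_a(Kz) = r_a(K) − e(a,z|K).  (7)

Here e(a,z|T) is an edge of the main class. The values of ψ on e(a,z|K) for K ≠ T can be chosen freely, and each such imset belongs to just one extended class. Consequently any threshold valid on 𝒦 can be made valid on the whole extended class.

Put u_G = u_{G′} + r_z(P), and let φ be a nonzero valuation.

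I. *φ(r_z(P)) > 0.* Put ψ = 0 on L(G′) and use threshold 0 on the main class. By (7), ψ(r_a(K)) = ψ(e(a,z|T)) throughout 𝒦. If this value is 0, use θ = ∞. If it is 1, then φ(e(a,z|T)) > 0, and θ = 0 works. Classes of kind 3 take θ = ∞. Finally ψ(u_G) = 1.

II. *φ(r_z(P)) = 0.* Now φ vanishes on the main class. It is nonzero on L(G′), since otherwise (7) and nonnegativity would give φ = 0. Take the inductive cut on L(G′), and put ψ = 0 on the main class. By (7) the old thresholds remain valid on each 𝒦. Again ψ(u_G) = 1.

For a directed acyclic graph this step always applies, and the sum defining u_G telescopes to (2).

### 3.3 No Terminal Component with One Node

Take a terminal component τ, so that |τ| ≥ 2. Let P be its parent set and D = N∖τP. Let M be the moral graph of N and H = H_N.

Since D is completely joined to τ in the forest H, it has at most one element d. If d were outside An(τ), it would form a terminal component by itself. Hence An(τ) = N. A statement involving τ therefore holds in G iff it holds in M, and L(G) = L(G′) + L(M).

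*Stars.* For E ⊆ H(a) put s(a,E) = e(a,E | N∖aE). These are the imsets r_a of the a-class with top N∖a, which I call a *star class*. By Lemma 1.3, every elementary imset of F(M) is an edge of a star class.

For E ≠ ∅, exactly one set in the support of s(a,E) has a complement containing an edge of H, namely N∖aE. This set determines the star, apart from the identity s(a,b) = s(b,a). So the distinct nonzero stars form a basis of L(M), in which imsets have integer coordinates.

Consider any a-class of G, with top T and least member K. If aT ⊆ N′, it is a class of G′. Otherwise a ⊥ T∖K | K holds in M. If moreover |T∖K| ≥ 2, the absence of 4-cycles in H makes a isolated in M − K, and the class is a star class. Thus only the classes of G′ and the star classes need checking.

*The overlap.* When D = ∅, ignore every reference to d below. Otherwise put Q = H(d)∩P. The nodes of Q are leaves of H, since a second neighbour would lie in τ and close a triangle. Let H° be H without the edges between d and Q; all its edges meet τ.

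The d-class of G′ with top P is {P∖E : E ⊆ Q}, and

r′_d(P∖E) = s(d,τE) − s(d,τ) for E ⊆ Q.  (8)

Contraction to N′ fixes L(G′), annihilates the stars of H°, and sends s(d,E) to r′_d(P∖E). It follows that L(G′) ∩ L(M) is spanned by the imsets (8). It also follows that an imset u ∈ L(G) splits into the imsets u∧N′ ∈ L(G′) and u − u∧N′ ∈ L(M). This proves (i).

*The cut.* Put

u_G = u_{G′} + Σ_a s(a,H°(a)) − Σ_{ab edge of H°} s(a,b).

I. *φ(s(a,H°(a))) > 0 for some a.* Let U be the set of nodes reached from a along edges vw of H° with φ(s(v,w)) > 0. Then φ(s(v,H°(v))) > 0 for every v ∈ U.

Use threshold 0 on the star classes of nodes in U, and threshold ∞ on those of the other nodes outside Q. These choices agree on shared edges. The star class of a node in Q has one edge, which receives its value from d.

The imsets (8) receive the value 1 − 1 if d ∈ U, and 0 − 0 otherwise. So we may put ψ = 0 on L(G′). Then ψ(u_G) is the number of nodes of a tree minus its number of edges, which is 1.

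II. *φ vanishes on all stars of H°.* Then φ is nonzero on L(G′), since otherwise (8) with E = Q would give φ = 0. Take the inductive cut on L(G′), and let θ be its threshold on the d-class with top P. Use θ on the star class of d, and put ψ = 0 on the stars of H°. Since φ(s(d,τ)) = 0, the two definitions agree on (8). Finally ψ(u_G) = ψ(u_{G′}) = 1.

This proves Lemma A.1. For an undirected graph without isolated nodes we have τ = N, and the formula for u_G is (3). If z is isolated, then H is a star centred at z, and both §3.2 and (3) give e(z, N∖z | ∅). ∎

## 4 APPENDIX B (proof of Assertion 2.3)

The construction embeds long odd-cycle inequalities for stable sets [Padberg, 1973] in the cone of structural imsets. Each cycle gives a generating imset, and the cycle can be read from every generating imset below it.

### 4.1 Wires

Write N = AB, where A = {1,2,3} and ν = |B| = n − 3 is odd. Choose distinct x, y, p, q ∈ B, and put B′ = B∖pq and B₀ = B′∖xy. Regard the subsets of B as vertices of a cube.

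The d-dimensional cube, for d ≥ 7, has a chordless cycle of length at least (77/256)·2^d [Abbott and Katchalski, 1991]. Take one in the cube of B₀, where d = n − 7. After a symmetry it passes consecutively through sets {b}, {b,b′}, {b′}, and being chordless it avoids ∅. Removing {b,b′} leaves an induced path

R₀ = {b}, R₁, …, R_L = {b′}, with L even and L + 2 ≥ 2^{n−9}.

For each set I of odd indices in {1,…,L−1} with |I| even, form a path as follows. Go from R₀ to R₀x and follow the R_i with x present. At each index in I, make one extra step that adds or removes y. End with the step from R_L x to R_L.

Call this path a *wire* γ = (S₀,…,S_{2l}). It is induced, because I contains no consecutive indices. Reading indices modulo 2l+1 makes it an odd cycle, whose extra link joins {b′} to {b}.

There are 2^{L/2−1} ≥ 2^{2^{n−10}−2} wires. They have distinct vertex sets, each of size above 2^{n−9}. Let 𝒳 be the union of these vertex sets. Its members lie in B′, its only singletons are {b} and {b′}, and it contains neither ∅ nor {b,b′}.

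### 4.2 Supermodular Functions

Put κ(0) = 0 and κ(k) = (k−1)(k−2)/2 for k ≥ 1. Given a real t and a function ξ on subsets of B, define

m_{t,ξ}(JS) = tκ(|S|) + f_J(S) for J ⊆ A, S ⊆ B,

where

- f_∅(S) = 0;
- f₁(S) = t⌊|S|/2⌋ − (−1)^{|S|} ξ(S);
- f₂(S) = t⌊|S|/2⌋;
- f₃(S) = t⌊|S∩B′|/2⌋ + t[q ∈ S];
- f_J(S) = t|S| for |J| = 2;
- f_A(S) = t|S| + t⌈ν/2⌉.

Along a cube edge from S to Sc, the increment of f₁ is ξ(S) + ξ(Sc) for even |S|, and t − ξ(S) − ξ(Sc) for odd |S|. So m_{t,ξ} takes these two values, in one order or the other, on e(1,c|S) and e(2,c|1S). Denote the imset with value ξ(S) + ξ(Sc) by e⁺, and the other by e⁻.

**LEMMA B.1** Let ξ ≥ 0 be supported on 𝒳. Suppose that ξ(S) + ξ(Sc) ≤ t on all cube edges, and that ξ(c) + ξ(c′) + ξ(cc′) ≤ t for all distinct c, c′ ∈ B. Then m_{t,ξ} is supermodular.

*Proof* We check the elementary imsets according to their ends.

I. *One end in A and one in B.* It suffices that all increments of f₁, f₂, f₃ lie in [0,t], and they do.

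II. *Both ends in B.* The value on e(c,c′|JS) is t[S ≠ ∅] plus a second difference of f_J. That difference is always at least −t. For S = ∅ it is nonnegative; for J = {1} this is the last hypothesis.

III. *Both ends in A.* Let {i,j,k} = A. The value on e(i,j|S) is t|S| − f_i(S) − f_j(S). Each of f₁(S), f₂(S), f₃(S) is at most t⌈|S|/2⌉. At most one of them exceeds t⌊|S|/2⌋, since f₁ can do so only for q ∉ S and f₃ only for q ∈ S. So this value is nonnegative.

The value on e(i,j|kS) is t⌈ν/2⌉ + f_k(S) − t|S|. It is nonincreasing in S and equals zero at S = B. ∎

### 4.3 A Generating Imset for Each Wire

Call an elementary imset e *fixed* if ⟨m_{1,0},e⟩ = 0 and e(1S) = 0 for all S ∈ 𝒳. Let u₀ be the sum of the fixed imsets.

For a wire γ and i < 2l, let e_i be the imset e⁻ of the edge between S_i and S_{i+1}. Let e_{2l} = e(b,b′|1). Put

u_γ = u₀ + e(1,b|∅) + e₀ + e₂ + … + e_{2l}.

If ξ is supported on 𝒳, then m_{t,ξ} has the value 0 on u₀, the value ξ(S₀) on e(1,b|∅), and the value t − ξ(S_i) − ξ(S_{i+1}) on e_i. Hence

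⟨m_{t,ξ},u_γ⟩ = (l+1)t − Σ_{i=0}^{2l} ξ(S_i).  (9)

**LEMMA B.2** The imset u_γ generates complete independence.

*Proof* Let h be supermodular with ⟨h,u_γ⟩ = 0. Then h vanishes on every fixed imset, and we must show that it vanishes on every elementary imset. Put

g_J(S) = h(JS) − h(J) − h(S) + h(∅).

For i ∈ A and c ∈ B, the value of h on e(i,c|JS) is the increment of g_{Ji} − g_J from S to Sc.

(i) *For |J| ≥ 2 one has g_J(S) = t|S|, with a common t ≥ 0.*

The imsets e(i,c|JS) with |J| = 2 are fixed, so all these g_J equal one function g.

Let {i,j} = {2,3}. On each cube edge, the function f_i with t = 1 has increment 0 or 1. In the first case e(i,c|S) is fixed, so g_i has increment 0. In the second case e(j,c|iS) is fixed, so g_i has the same increment as g.

Two consecutive levels of a cube form a connected graph. Taking i = 2, we see that both g₂ and g − g₂ are constant on each level. So the increment of g from level k to level k+1 is a number t_k ≥ 0.

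Now take i = 3 and S ⊆ B′ with |S| = k ≤ ν − 2. The increase of g₃ from S to Spq equals t_k through Sq and t_{k+1} through Sp. Hence all t_k are equal.

(ii) *t = 0.*

Define ξ by g₁(S) = t⌊|S|/2⌋ − (−1)^{|S|} ξ(S). Then ξ(∅) = 0, and h agrees with m_{t,ξ} on all the imsets e⁺ and e⁻.

The path ∅, p, bp, bb′p, bb′ avoids 𝒳, so its imsets e⁺ are fixed. This gives ξ(bb′) = 0. Since e(b,b′|∅) is also fixed, we get ⟨h,e_{2l}⟩ = t − ξ(b) − ξ(b′). Therefore

0 = 2⟨h,u_γ⟩ = (2l+2)t − 2Σ_i ξ(S_i) = t + Σ_{i=0}^{2l} ⟨h,e_i⟩.

All terms on the right are nonnegative, so t = 0.

The increments of every g_J lie between 0 and t, so all g_J vanish. Thus h(JS) = h(J) + h(S) − h(∅), and it remains to treat elementary imsets inside A and inside B.

(iii) *Inside A.*

The imsets e(1,3|∅), e(2,3|∅) and e(1,2|3B) are fixed. Hence h vanishes on the first generating imset of Example 1.1.

(iv) *Inside B.*

The imsets e(c,c′|∅) are fixed, and so are the e(c,c′|2S) with |S| odd. Hence h vanishes on e(c,c′|S) when |S| is zero or odd.

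Since ν is odd, the remaining sizes are the even k with 2 ≤ k ≤ ν − 3. Apply (1) with |K| = k: the value of h on e(c,c′|S) with |S| = k depends only on S. Apply (1) with |K| = k − 1: this value is unchanged when one element of S is exchanged. So it is constant over the level.

Finally, choose c, c′ ∈ B′, and let S consist of p and k − 1 other elements of B′. Then e(c,c′|3S) is fixed, so the constant is zero. ∎

### 4.4 Recovering the Wire

Choose a minimal generating imset w ≼ u_γ. If m is an integer-valued supermodular function with ⟨m,u_γ⟩ = 1, then 0 < ⟨m,w⟩ ≤ 1, and so ⟨m,w⟩ = 1. Write

⟨m_{t,ξ},w⟩ = βt + Σ_S α(S)ξ(S), where α(S) = −(−1)^{|S|} w(1S).

Consider three choices of (t,ξ):

1. t = 1, and ξ indicates l pairwise nonconsecutive vertices of the odd cycle γ;
2. t = 2, and ξ indicates γ;
3. t = 2, and ξ indicates γ together with one further set S ∈ 𝒳.

Each satisfies the hypotheses of Lemma B.1. Indeed, the wire is induced, 𝒳 never contains all three of {c}, {c′}, {c,c′}, and any two of these sets on γ are consecutive on the odd cycle. By (9), each choice has value 1 on u_γ, and hence also on w.

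For every i, two sets of the first kind differ only by exchanging S_i and S_{i+1}. So α has a constant value α₀ on γ, and β + lα₀ = 1. The second choice gives 2β + (2l+1)α₀ = 1, whence α₀ = −1. The third gives α(S) = 0 for S ∈ 𝒳∖γ.

Thus, for S ∈ 𝒳, the value w(1S) is nonzero exactly when S lies on γ. Distinct wires give distinct minimal generating imsets, each with more than 2^{n−9} nonzero values. ∎

## CONCLUSIONS

### Contribution

1. For a chain graph, minimality selects a single imset exactly when no ancestral moral graph has a cycle in its complement. For Bayesian and Markov networks this imset is given by (2) and (3).

2. In algebraic terms, this classifies the Gorenstein faces that arise from chain graphs. The whole cone of structural imsets has Cohen–Macaulay type 2^{Θ(2^n)}.

3. Minimality does not guarantee economical storage. Complete independence has a standard imset with n + 2 nonzero values, yet other minimal generating imsets are nonzero on a fixed positive fraction of all subsets.

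### Tasks to be Solved

1. Theorem 2.1 covers chain graphs only. A criterion in terms of CI-statements for arbitrary faces, or for ancestral graphs, remains to be found.

2. The constants in Theorem 2.2 are far apart. I do not know whether 2^{−n} log μ converges for complete independence.

## REFERENCES

Abbott, H. L. and M. Katchalski [1991], "On the construction of snake in the box codes." *Utilitas Mathematica* 40, 97–116.

Bruns, W. and J. Gubeladze [2009], *Polytopes, Rings, and K-Theory.* Springer.

Clauser, J. F., M. A. Horne, A. Shimony and R. A. Holt [1969], "Proposed experiment to test local hidden-variable theories." *Physical Review Letters* 23, 880–884.

Hemmecke, R., J. Morton, A. Shiu, B. Sturmfels and O. Wienand [2008], "Three counter-examples on semi-graphoids." *Combinatorics, Probability and Computing* 17, 239–257.

Hu, Z. and R. J. Evans [2022], "Towards standard imsets for maximal ancestral graphs." arXiv:2208.10436.

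Johnson, J. and S. Sullivant [2023], "The codegree, weak maximum likelihood threshold, and the Gorenstein property of hierarchical models." arXiv:2310.11560.

Kashimura, T. and A. Takemura [2015], "Standard imsets for undirected and chain graphical models." *Bernoulli* 21, 1467–1493.

Marín, C. [2026], "An affine semigroup from orbifold boundary conditions: cut, phylogenetic and hierarchical models in the unit-weight sector, and weighted configurations beyond them." arXiv:2609.02630.

Padberg, M. W. [1973], "On the facial structure of set packing polyhedra." *Mathematical Programming* 5, 199–215.

Peña, J. M. [2010], "Faithfulness in chain graphs: the Gaussian case." arXiv:1008.2277.

Popescu, S. and D. Rohrlich [1994], "Quantum nonlocality as an axiom." *Foundations of Physics* 24, 379–385.

Stanley, R. P. [1986], "Two poset polytopes." *Discrete and Computational Geometry* 1, 9–23.

Studený, M. [1995], "Description of structures of stochastic conditional independence by means of faces and imsets. 3rd part: examples of use and appendices." *International Journal of General Systems* 23, 323–341.

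Studený, M. [2005], *Probabilistic Conditional Independence Structures.* Springer.
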